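\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Least Baseline Inflation in Self Reported Demand Response With a Linear Reward and Random Calling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Demand Response (DR) programs in which a risk neutral consumer reports before a single event and is called with a fixed probability $p$. It earns $\pi_2$ per unit of measured reduction if called, and pays a nonnegative penalty otherwise. For quadratic utilities with price responsiveness $d$ and baselines within $\epsilon$ of their mean, Muthirayan et al.\ gave an individually rational program with expected baseline inflation at most $\epsilon+(d+\lambda)r$, where $r=p\pi_2/(1-p)$ and $\lambda>0$ is a penalty parameter. We determine the optimal penalty. We allow every smooth concave utility with responsiveness at most a known $d$, and every real valued baseline of finite variance. Among all programs that guarantee a given inflation bound for all these consumers, a logarithmic penalty based on a reported distribution gives each consumer the largest expected gain. In the setting above it achieves individual rationality with inflation at most $\epsilon\ln2+dr/2-d\pi_2/2$. We also compute the least inflation under a variance bound, and show that one reported number attains or approaches it. For quadratic consumers with known $d$ and variance at most $\sigma^2$, and for $p\le1/3$, unbiased baselines are compatible with individual rationality if and only if $\sigma\le d\pi_2/2$.
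\end{abstract}

\section{Introduction}

Incentive-based Demand Response (DR) programs pay consumers to use less electricity when supply is expensive. The payment is computed from a baseline, which stands for what the consumer would have used without the program. The System Operator (SO) never observes this quantity, and consumers gain from making it look large \cite{chao}.

One remedy is to let consumers report their baselines, call only a random fraction of them, and penalize the others if their consumption contradicts the report. Uncertain consumption makes this penalty hard to design. A severe penalty falls on honest consumers and drives them away, while a mild one invites inflation.

Muthirayan, Baeyens, Chakraborty, Poolla and Khargonekar \cite{source} addressed this conflict with a quadratic penalty that has a deadband. Let $p$ be the calling probability and $\pi_2$ the reward per unit, and put
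\begin{equation}
r=\frac{p\pi_2}{1-p}.
\end{equation}
Suppose that the utility has constant second derivative $-1/d$, and that the true baseline lies within $\epsilon$ of its mean $b$. By \cite[Theorem 4]{source}, the deadband program with parameter $\lambda>0$ is individually rational, and the optimal report $f^*$ satisfies
\begin{equation}\label{eq:old}
f^*-b\le\epsilon+(d+\lambda)r .
\end{equation}
The term $\epsilon$ remains however small $p$ and $\lambda$ are. This raises the question of how much inflation individual rationality really requires.

\subsection{Our Contribution}

We keep the linear reward and the fixed calling probability of \cite{source}, and optimize over all report formats and all nonnegative penalties. Consumers are risk neutral. Their price responsiveness is at most a known constant $d$, and their baselines are real valued with finite variance.

Our main result is Theorem~\ref{th:main}. Among all programs that keep inflation at most $B$ for all such consumers, one explicit program gives every consumer the largest expected gain. It is therefore individually rational for a consumer whenever any of these programs is. It asks for a distribution function and charges a logarithmic penalty.

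Theorem~\ref{th:value} evaluates the resulting least inflation for bounded uncertainty and for bounded variance. Under the hypotheses of \eqref{eq:old} it gives an individually rational program with
\begin{equation}\label{eq:new}
f^*-b\le\epsilon\ln2+\frac{dr}{2}-\frac{d\pi_2}{2}.
\end{equation}
Theorem~\ref{th:single} shows that the optimum for bounded variance is attained, or approached, with a single reported number.

Theorem~\ref{th:class} treats programs that need to work only for quadratic consumers with known $d$ and a known bound on uncertainty. For bounded variance, this relaxation does not lower the optimum. Under exactly the hypotheses of \eqref{eq:old}, the optimum is $(1-1/e)\epsilon-d\pi_2/2$ up to an additive $dr/2$. Corollary~\ref{cor:exact} determines when quadratic consumers with known $d$ and bounded variance can be given unbiased baselines.

\subsection{Related Work}

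\emph{Self reported baselines.} The closest work is \cite{source}, from which we take the model. Earlier mechanisms treat deterministic baselines. The one in \cite{mkpv} is truthful for piecewise linear utilities, and the one in \cite{vuelvas} has inflation $dr$ for quadratic utilities and small $p$. The mechanism of \cite{srd} elicits distributions and is truthful for random baselines and general costs. It relies on an infinite sequence of independent days and on long run average payoffs, so it does not apply to a single event. For a single event with uncertainty, we know of no improvement on \eqref{eq:old} and of no lower bound on inflation that covers all penalties.

\emph{Elicitation.} Our logarithmic penalty comes from a proper scoring rule in the sense of \cite{savage,gr}. The associated entropy is the cumulative entropy of \cite{dl}, a variant of the one in \cite{rao}. The associated divergence is a cumulative Kullback--Leibler divergence \cite{park}. Lemma~\ref{lem:entropy} collects known or routine facts about them, with proofs for completeness. With a single report, the consumer's problem is an optimized certainty equivalent \cite{bt}. Least cost elicitation is studied in other models in \cite{pw,cowgill}. Our lower bounds sum imitation constraints along a path of types, which is a standard device \cite{rochet}. What we add is the choice of paths, the optimality of the logarithmic penalty when the consumer controls the scored outcome, and the resulting exact values.

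Section~\ref{sec:setup} gives the model, and Section~\ref{sec:main} states the results on inflation. Section~\ref{sec:cost} applies them to the SO's payments. Section~\ref{sec:compare} compares them with the deadband, and Section~\ref{sec:end} concludes. All proofs are in the Appendix.

\section{Problem Setup}\label{sec:setup}

Table~\ref{tab:notation} lists the main symbols.

\begin{table}[h]
\caption{Notation}\label{tab:notation}
\centering
\begin{tabular}{cl}
\toprule
$q^a,\ b$ & True baseline and its mean\\
$q^b$ & Consumption of a participant who is not called\\
$d_0,\ d$ & Lower and upper bounds on responsiveness\\
$\pi_0,\ \pi_2$ & Retail price and reward per unit\\
$p,\ r$ & Calling probability and $p\pi_2/(1-p)$\\
$f,\ \Phi$ & Assigned baseline and penalty\\
$L$ & Loss from departing from the true baseline\\
$H$ & Cumulative entropy\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Consumer Model}

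A consumer has a random state $\theta$ and a jointly measurable utility $u(q,\theta)$ that is twice differentiable in the consumption $q$. The utility and the law of $\theta$ are private. The state is learned after reporting and before consuming. As in the first order conditions of \cite{source}, consumption is an unconstrained real number.

Fix $d>0$. Throughout, every consumer satisfies
\begin{equation}
\partial^2u/\partial q^2\le-1/d,
\end{equation}
so a unit change in price moves its demand by at most $d$. We say that its \emph{responsiveness lies in $[d_0,d]$} if also $\partial^2u/\partial q^2\ge-1/d_0$. For $d_0=0$ this adds no condition. The consumer is \emph{quadratic} if $\partial^2u/\partial q^2\equiv-1/d$.

The true baseline $q^a(\theta)$ minimizes $J^a(q,\theta)=\pi_0q-u(q,\theta)$. We assume that it has finite variance, and write $b=\E q^a$ and
\[
L(q,\theta)=J^a(q,\theta)-J^a(q^a(\theta),\theta).
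\]
The functions
\begin{equation}\label{eq:curv}
L-\frac{(q-q^a)^2}{2d}\qquad\text{and}\qquad\frac{(q-q^a)^2}{2d_0}-L,
\end{equation}
the second when $d_0>0$, are convex in $q$ and have minimum zero at $q^a$.

\subsection{Incentive-Based Demand Response Program}

The numbers $p\in(0,1)$ and $\pi_2>0$ are fixed and do not depend on the report. A \emph{program} consists of a set of messages $m$, a baseline $f(m)\in\R$, and a penalty $\Phi(m,q)\in[0,\infty]$ that is Borel in $q$.

\paragraph*{\textbf{Stage 1} (Reporting)} The SO announces the program, and the consumer sends a message $m$.

\paragraph*{\textbf{Stage 2} (DR Event)} With probability $p$, independently of $\theta$, the consumer is called and receives $\pi_2(f(m)-q)$. Otherwise it pays $\Phi(m,q)$.

The programs of \cite{source} have $f(m)=m$ and a penalty that is convex, symmetric about $q=f$, and zero there. We impose none of these conditions. In particular, our penalties need not vanish at $q=f$.

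\subsection{Consumer's Optimization Problem}

A \emph{plan} is a square integrable function $q(\theta)$ that gives the consumption when the consumer is not called. Define the \emph{score} and its optimal value by
\begin{align}
S(m,q)&=f(m)-\tfrac1r\E[L(q,\theta)+\Phi(m,q)],\\
V&=\sup\nolimits_{m,q}S(m,q).
\end{align}
Relative to not participating, a called consumer gains $\pi_2(f(m)-b+A)$ in expectation, where
\[
A=\E\max_q\{q^a-q-L(q,\theta)/\pi_2\}.
\]
By \eqref{eq:curv}, $d_0\pi_2/2\le A\le d\pi_2/2$. Since $(1-p)r=p\pi_2$, the expected \emph{gain} from participating is
\begin{equation}\label{eq:gain}
p\pi_2(V-b+A).
\end{equation}
A message is optimal if $\sup_qS(m,q)=V$. We denote its baseline by $f^*$.

\begin{definition}\label{def}
A program is \emph{individually rational} for a consumer if \eqref{eq:gain} is nonnegative. It has \emph{inflation at most $B$} for the consumer if $V$ is unchanged when the supremum is restricted to messages with $f(m)\le b+B$.
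\end{definition}

The second condition holds as soon as one optimal message has $f^*-b\le B$. Our lower bounds therefore allow ties to be broken in favor of the SO. In the programs that we construct, optimal messages exist and all of them satisfy the stated bounds.

\section{Optimal Baseline Report and Inflation}\label{sec:main}

\subsection{The Logarithmic Penalty}

In the \emph{logarithmic program with discount $s\in\R$}, a message is a distribution function $F$ with finite mean, and
\begin{equation}\label{eq:log}
\begin{aligned}
f(F)&=\int x\,dF(x)-s,\\
\Phi(F,q)&=-r\int_q^\infty\ln F(x)\,dx .
\end{aligned}
\end{equation}
For nonnegative consumption this has a simple reading. The unit of energy at level $x$ counts toward the baseline with weight $1-F(x)$, and it incurs the fine $-r\ln F(x)$ if it is left unused. The penalty is infinite for consumption below the reported support.

For a square integrable $q$ with distribution function $G$, put
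\[
H(q)=-\int_\R G\ln G\,dx,\qquad\Psi(q)=\E q-H(q).
\]
The quantity $H(q)$ is the cumulative entropy of $q$.

\begin{lemma}\label{lem:entropy}
Let $q$ be square integrable with distribution function $G$.
\begin{enumerate}
\item[i)] $\Psi(q)=\min_\tau\E[\tau q]$. Here $\tau$ ranges over exponential variables of mean one, on the probability space enlarged by an independent uniform variable.
\item[ii)] $0\le H(q)\le\sqrt{\Var q}$. If $|q-\E q|\le\epsilon$, then $H(q)\le\epsilon\ln2$.
\item[iii)] In the program \eqref{eq:log},
\[
f(F)-\tfrac1r\E\Phi(F,q)=\Psi(q)-s-D(G,F),
\]
where $D(G,F)=\int[G\ln(G/F)-G+F]\,dx\ge0$. Moreover, $D(G,F)=0$ if and only if $F=G$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:entropy}.\end{proof}

Define the \emph{critical inflation} of a consumer as
\begin{equation}\label{eq:beta}
\beta=dr-A+\inf_q\Big\{H(q)-\E(q-q^a)+\tfrac1r\E L(q,\theta)\Big\},
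\end{equation}
where the infimum is over plans.

\begin{theorem}\label{th:report}
In the logarithmic program with discount $s$, a consumer with responsiveness in $[d_0,d]$, $d_0\ge0$, has a unique optimal message. It is the distribution function of the consumer's optimal plan $q^b$, and
\begin{equation}
d_0r-s\le f^*-b\le dr-s .
\end{equation}
The consumer's gain is $p\pi_2(dr-s-\beta)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:report}.\end{proof}

The bounds on inflation do not involve the uncertainty. In particular, $s=dr$ gives $f^*=b$ for every quadratic consumer. The uncertainty affects only the willingness to participate.

\subsection{Optimality Among All Programs}

The next lemma shows that a bound on inflation forces a minimum expected penalty on every message and every pattern of consumption.

\begin{lemma}\label{lem:key}
Suppose that a program has inflation at most $B$ for every quadratic consumer. Then every message $m$ and every square integrable $q$ satisfy
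\begin{equation}\label{eq:key}
f(m)-\tfrac1r\E\Phi(m,q)\le B-dr+\Psi(q).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:key}.\end{proof}

By Lemma~\ref{lem:entropy}, the logarithmic program with $s=dr-B$ has, for every $q$, a message that makes \eqref{eq:key} an equality. This yields the main result.

\begin{theorem}\label{th:main}
Let $B\in\R$.
\begin{enumerate}
\item[i)] The logarithmic program with $s=dr-B$ has inflation at most $B$ for every consumer, and gives it the gain $p\pi_2(B-\beta)$.
\item[ii)] Any program with inflation at most $B$ for every quadratic consumer gives every consumer, quadratic or not, a gain of at most $p\pi_2(B-\beta)$.
\end{enumerate}
Hence, for any set $\mathcal C$ of consumers, a program that has inflation at most $B$ for all consumers and is individually rational on $\mathcal C$ exists if and only if
\[
B\ge B^*(\mathcal C):=\sup\nolimits_{\mathcal C}\beta .
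\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\subsection{Least Inflation Under Individual Rationality}

Let $0<d_0\le d$. Among the consumers with responsiveness in $[d_0,d]$, let $\mathcal C_\sigma$ consist of those with $\Var q^a\le\sigma^2$. Let $\mathcal D_\epsilon$ consist of those with $|q^a-b|\le\epsilon$.

\begin{theorem}\label{th:value}
Put $g_\rho(x)=\max_{0\le w\le\rho}\{wx-d_0rw^2/2\}$. Then
\begin{align}
B^*(\mathcal C_\sigma)&=dr-\tfrac12d_0(\pi_2+r)+g_1(\sigma),\\
B^*(\mathcal D_\epsilon)&=dr-\tfrac12d_0(\pi_2+r)+g_{\ln2}(\epsilon).
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{app:value}.\end{proof}

For $d_0=d$, the second formula implies \eqref{eq:new}, and the first becomes
\begin{equation}\label{eq:quad}
B^*(\mathcal C_\sigma)=\frac{c^2+\sigma^2}{2c}-\frac{d\pi_2}{2},\qquad c=\max\{\sigma,dr\}.
\end{equation}
When $dr\le\sigma$, this equals $\sigma-d\pi_2/2$. That is the standard deviation of the baseline minus half of the reduction delivered by a called consumer.

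\subsection{A Single Reported Number}

The program of \cite{source} asks for only one number. Under a variance bound, this restriction costs nothing in the worst case.

\begin{theorem}\label{th:single}
Let $\lambda>0$, $c=(d_0+\lambda)r$ and $s=d_0\pi_2/2+(c^2-\sigma^2)/(2c)$. Let the consumer report $f\in\R$, and let
\begin{equation}\label{eq:single}
\Phi(f,q)=\frac{\big((f+s-q)^+\big)^2}{2\lambda}.
\end{equation}
This program is individually rational on $\mathcal C_\sigma$. Every optimal report of every consumer satisfies
\begin{equation}\label{eq:singlebound}
f^*-b\le(d-d_0)r+\frac{c^2+\sigma^2}{2c}-\frac{d_0\pi_2}{2}.
\end{equation}
The right side equals $B^*(\mathcal C_\sigma)$ if $\sigma>d_0r$ and $\lambda=\sigma/r-d_0$. If $\sigma\le d_0r$, it is at most $B^*(\mathcal C_\sigma)+\lambda r/2$.

If $d_0=d$ and the positive part is dropped from \eqref{eq:single}, the program remains individually rational on $\mathcal C_\sigma$, and \eqref{eq:singlebound} is an equality for quadratic consumers.
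\end{theorem}
\begin{proof}See Appendix~\ref{app:single}.\end{proof}

\subsection{Programs for a Known Class of Consumers}

Theorem~\ref{th:main} requires the inflation bound for all baseline distributions, and its proof uses baselines that are unbounded below. An SO may instead want guarantees only on a known class. The next theorem covers this case for quadratic consumers. Its lower bounds use only finitely valued baselines, which can be placed above any given level.

\begin{theorem}\label{th:class}
\leavevmode
\begin{enumerate}
\item[i)] Let $\sigma\ge0$, $c=\max\{\sigma,dr\}$, $b_0\in\R$ and $\Lambda>0$. Consider the quadratic consumers whose baseline has variance at most $\sigma^2$ and takes finitely many values, all in $[b_0,b_0+\Lambda+c]$. If a program is individually rational and has inflation at most $B$ for all of them, then
\[
B\ge(1-e^{-\Lambda/c})\frac{c^2+\sigma^2}{2c}-\frac{d\pi_2}{2}.
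\]
\item[ii)] Let $\epsilon>0$, and consider the quadratic consumers with $|q^a-b|\le\epsilon$. If a program is individually rational and has inflation at most $B$ for all of them, then
\[
B\ge(1-1/e)\epsilon-d\pi_2/2 .
\]
\item[iii)] There is a program with two reported numbers that is individually rational for all the consumers in ii) and gives each of them
\[
f^*-b=(1-1/e)\epsilon-d\pi_2/2+dr/2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:class}.\end{proof}

Letting $\Lambda\to\infty$ in i) shows that \eqref{eq:quad} remains optimal among programs designed for $\mathcal C_\sigma$ alone.

\section{SO's Cost}\label{sec:cost}

In the accounting of \cite{source}, the SO's expected excess payment is $\pi_2$ times the total inflation of the called group, and $1/p$ groups must be recruited. The deadband leaves an excess of order $p+\epsilon$. Unbiased baselines remove this excess, and we can say exactly when they are available.

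\begin{corollary}\label{cor:exact}
A program that is individually rational and has $f^*=b$ for all quadratic consumers with $\Var q^a\le\sigma^2$ exists if and only if $p\le1/2$ and
\[
\frac{\sigma}{d\pi_2}\le
\begin{cases}
1/2,&p\le1/3,\\
\sqrt{p(1-2p)}/(1-p),&1/3<p\le1/2 .
\end{cases}
\]
When this holds and $p<1/3$, one reported number and a finite penalty suffice.
\end{corollary}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

Thus three groups suffice for these consumers when $\sigma\le d\pi_2/2$. Also, \eqref{eq:quad} is constant for $p\le\sigma/(\sigma+d\pi_2)$. Lowering $p$ within this range raises the recruitment cost without lowering the least inflation.

\begin{remark}
This accounting omits penalty revenue and the response of uncalled consumers. In our programs, as in \cite{source}, an uncalled quadratic consumer uses $dr$ more than its baseline on average. Since $(1-p)dr=pd\pi_2$, this offsets the called reduction in expectation. Our results concern baselines and payments. They make no claim that the net load of the whole pool falls.
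\end{remark}

\section{Optimal Penalties vs.\ the Deadband}\label{sec:compare}

Under the deadband of \cite{source}, an uncalled quadratic consumer with $x=f-q^a$ bears the cost $((|x|-\epsilon)^+)^2/(2(d+\lambda))$. The derivative of this cost is at least $(x-\epsilon)/(d+\lambda)$, and its mean is $r$ at the optimal report. So \eqref{eq:old} holds for every baseline distribution, with equality for a deterministic baseline. The deadband program is therefore among those dominated in Theorem~\ref{th:main}.

Table~\ref{tab:compare} evaluates the bounds for quadratic consumers. We use the values $\pi_2=0.05$, $p=0.1$ and $\lambda=0.1$ from \cite{source} for the deadband, and choose $\epsilon=0.005$~kWh. The other rows use the same $\pi_2$, $p$ and $\epsilon$, with the best $\lambda$ in Theorem~\ref{th:single}. Where an achievable value is negative, the discount can be reduced to give zero inflation and a strictly positive gain.

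\begin{table}[h]
\caption{Baseline inflation in units of $10^{-3}$ \textup{kWh}}\label{tab:compare}
\centering
\begin{tabular}{lrrrr}
\toprule
$d$&0.1&0.2&0.3&0.4\\
\midrule
Deadband \eqref{eq:old}&6.11&6.67&7.22&7.78\\
Theorem~\ref{th:single}, $\sigma=\epsilon$&2.50&0.00&$-2.50$&$-5.00$\\
Theorem~\ref{th:value}, $\mathcal D_\epsilon$&1.11&$-1.25$&$-3.60$&$-5.96$\\
Theorem~\ref{th:class} iii)&0.94&$-1.28$&$-3.51$&$-5.73$\\
\midrule
Lower bound, Theorem~\ref{th:class} ii)&0.66&$-1.84$&$-4.34$&$-6.84$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:end}

We considered single event DR programs with a linear reward, a fixed calling probability and nonnegative penalties. When the inflation bound must hold for all consumers with responsiveness at most $d$, the logarithmic penalty is best for every consumer at once. This determines the least inflation compatible with individual rationality. For programs designed only for a known class of quadratic consumers, we found the exact optimum under a variance bound. Under bounded uncertainty, a gap of at most $dr/2$ remains. Programs whose calling probability or marginal reward depends on the report lie outside our analysis.

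\appendix

Throughout the proofs, $k=dr$ and $k_0=d_0r$.

\subsection{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}

i) Write $q=\int(\one\{q>x\}-\one\{x<0\})\,dx$. Since $\E\tau=1$ and $\E|(\tau-1)q|<\infty$, Fubini's theorem gives
\[
\E[\tau q]=\E q-\int\big(\E[\tau\one\{q\le x\}]-G(x)\big)\,dx .
\]
Among events of probability $v$, the integral of $\tau$ is largest on $\{\tau\ge-\ln v\}$, where it equals $v-v\ln v$. Hence $\E[\tau q]\ge\Psi(q)$. On the enlarged space we can write $q=G^{-1}(U)$ with $U$ uniform. Then $\{q\le x\}=\{U\le G(x)\}$ almost surely, and $\tau=-\ln U$ gives equality.

ii) Clearly $H\ge0$. For the minimizing $\tau$ we have $H(q)=-\operatorname{Cov}(\tau,q)\le\sqrt{\Var q}$. Now let $|q-\E q|\le\epsilon$ with $\epsilon>0$. Then $G\ln G$ vanishes outside $[\E q-\epsilon,\E q+\epsilon]$, and $G$ has average $1/2$ on this interval. Jensen's inequality gives $H(q)\le2\epsilon\cdot\frac12\ln2$.

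iii) By Tonelli's theorem, $\E\Phi(F,q)=-r\int G\ln F\,dx$, with $0\ln0=0$. Also $\int x\,dF=\E q+\int(G-F)\,dx$. These two formulas give the identity. The integrand of $D$ is nonnegative and vanishes only where $F=G$. By right continuity, $D=0$ forces $F=G$ everywhere.

\subsection{Proof of Theorem~\ref{th:report}}\label{app:report}

By Lemma~\ref{lem:entropy} i), $\Psi$ is concave, nondecreasing and Lipschitz on $L^2$, and $\Psi(q+t)=\Psi(q)+t$ for constants $t$. Put
\[
K(q)=\Psi(q)-\tfrac1r\E L(q,\theta).
\]
By Lemma~\ref{lem:entropy} iii) and \eqref{eq:beta},
\begin{equation}\label{eq:K}
V=\sup K-s,\qquad\sup K=b+k-A-\beta .
\end{equation}
With \eqref{eq:gain}, this gives the stated gain.

\emph{Existence and uniqueness.} The value $K(q^a)$ is finite, and
\[
K(q)\le\E q-\E(q-q^a)^2/(2k)\le b+k/2 .
\]
By \eqref{eq:curv},
\[
K\Big(\frac{q+q'}2\Big)\ge\frac{K(q)+K(q')}2+\frac{\E(q-q')^2}{8k}.
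\]
So every maximizing sequence is Cauchy in $L^2$. Fatou's lemma shows that $K$ is upper semicontinuous. Hence every maximizing sequence converges to the unique maximizer $q^b$. The distribution function $G^b$ of $q^b$ is an optimal message.

Let $F$ be any optimal message. Take plans $q_n$, with distribution functions $G_n$, such that $S(F,q_n)\to V$. Then $K(q_n)\to\sup K$ and $D(G_n,F)\to0$. Thus $q_n\to q^b$ in $L^2$, and $G_n\to G^b$ almost everywhere. The integrand of $D$ is lower semicontinuous in its first argument, so Fatou's lemma gives $D(G^b,F)=0$. Therefore $F=G^b$ and $f^*=\E q^b-s$.

\emph{Inflation.} Replacing $q^b$ by $\max\{q^b,q^a\}$ does not lower $K$. By uniqueness, $\delta:=q^b-q^a\ge0$. For $t>0$, compare $q^b$ with $\max\{q^b-t,q^a\}$. This change lowers $\Psi$ by at most $t$, so optimality and \eqref{eq:curv} give
\[
\E\big[\delta^2-((\delta-t)^+)^2\big]\le2kt .
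\]
Divide by $2t$ and let $t\to0$. Dominated convergence gives $\E\delta\le k$. If $d_0>0$, comparison with $q^b+t$ gives $2k_0t\le2t\E\delta+t^2$, and so $\E\delta\ge k_0$. The last bound is trivial for $d_0=0$. Finally, $f^*-b=\E\delta-s$.

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

By Lemma~\ref{lem:entropy} i), choose $\tau$ with $\E[\tau q]=\Psi(q)$, and put
\[
Y=q-k\tau .
\]
For $t\ge0$, let consumer $t$ be the quadratic consumer with baseline $Y$, whose state is $(q,\tau)$ conditioned on $\tau>t$. Let $b_t$ be its mean baseline and $V_t$ its optimal score. Losses and penalties are nonnegative, so the hypothesis gives
\begin{equation}\label{eq:top}
V_t\le b_t+B .
\end{equation}

Fix $h>0$. Take a message $m'$ and a plan of consumer $t$, and write their score as $f(m')-C$. Here $C$ is the conditional mean of a nonnegative variable given $\tau>t$. Consumer $t+h$ can use the same message and plan. Its conditioning event has relative probability $e^{-h}$, so $V_{t+h}\ge f(m')-e^hC$. Equivalently,
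\[
f(m')-C\le(1-e^{-h})f(m')+e^{-h}V_{t+h}.
\]
Take the supremum over plans and over messages with $f(m')\le b_t+B$. By Definition~\ref{def},
\[
V_t\le(1-e^{-h})(b_t+B)+e^{-h}V_{t+h}.
\]
Iterate $n$ times from $t=0$, apply \eqref{eq:top} at $t=nh$, and use $e^{-t}b_t=\E[Y\one\{\tau>t\}]$. This gives
\begin{align*}
V_0\le B&+(1-e^{-h})\sum_{j=0}^{n-1}\E[Y\one\{\tau>jh\}]\\
&+\E[Y\one\{\tau>nh\}].
\end{align*}
The variable $|Y|(1+\tau)$ is integrable. Letting $n\to\infty$ gives $V_0\le B+(1-e^{-h})\E[Y\lceil\tau/h\rceil]$. Letting $h\to0$ and using $\E\tau^2=2$, we obtain
\[
V_0\le B+\E[\tau Y]=B+\Psi(q)-2k .
\]

On the other hand, consumer $0$ can send $m$ and consume $q$. Its expected loss divided by $r$ is then $\E(k\tau)^2/(2k)=k$. Hence
\[
V_0\ge f(m)-\tfrac1r\E\Phi(m,q)-k .
\]
The last two inequalities give \eqref{eq:key}.

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

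Part i) is Theorem~\ref{th:report} with $s=k-B$. For ii), take any consumer, message and plan. Lemma~\ref{lem:key} and \eqref{eq:K} give
\[
S(m,q)\le B-k+K(q)\le B+b-A-\beta .
\]
Now apply \eqref{eq:gain}. The final assertion follows from i) and ii).

\subsection{Proof of Theorem~\ref{th:value}}\label{app:value}

Let $(x,\rho)=(\sigma,1)$ for $\mathcal C_\sigma$ and $(x,\rho)=(\epsilon,\ln2)$ for $\mathcal D_\epsilon$.

\emph{Upper bound.} In both classes, $\Var q^a\le x^2$ and $H(q^a)\le\rho x$ by Lemma~\ref{lem:entropy} ii). For $t\in[0,1]$, use the plan $q=b+k_0+t(q^a-b)$ in \eqref{eq:beta}. It satisfies $H(q)=tH(q^a)$, $\E(q-q^a)=k_0$ and
\[
\tfrac1r\E L\le\frac{k_0^2+(1-t)^2x^2}{2k_0}.
\]
Hence
\[
\beta\le k-\frac{d_0\pi_2}2-\frac{k_0}2+\min_{0\le t\le1}\Big\{t\rho x+\frac{(1-t)^2x^2}{2k_0}\Big\}.
\]
The minimum is $x^2/(2k_0)$ if $x\le\rho k_0$, and $\rho x-\rho^2k_0/2$ otherwise. In both cases it equals $g_\rho(x)$.

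\emph{Lower bound.} Let $\tau$ be exponential with mean one. For $\mathcal C_\sigma$, put $\xi=\tau-1$. For $\mathcal D_\epsilon$, put $\xi=1$ if $\tau>\ln2$ and $\xi=-1$ otherwise. In both cases
\[
\E\xi=0,\qquad\E\xi^2=1,\qquad\E[\tau\mid\xi]=1+\rho\xi .
\]
Consider the consumer with state $\xi$, baseline $q^a=b-x\xi$ and constant second derivative $-1/d_0$. It belongs to the class, and $A=d_0\pi_2/2$.

By Lemma~\ref{lem:entropy}, every plan satisfies $\Psi(q)\le\E[(1+w\xi)q]$ for $w=\rho$ and for $w=0$. The same therefore holds for all $w\in[0,\rho]$. Maximizing over $q$ in each state gives
\begin{align*}
K(q)&\le\E\big[(1+w\xi)q^a+k_0(1+w\xi)^2/2\big]\\
&=b+k_0/2-(wx-k_0w^2/2).
\end{align*}
Thus $\sup K\le b+k_0/2-g_\rho(x)$. By \eqref{eq:K}, this consumer attains the upper bound on $\beta$.

\subsection{Proof of Theorem~\ref{th:single}}\label{app:single}

Put $t=f+s$ and
\[
\psi(t,\theta)=\min_q\Big\{L(q,\theta)+\frac{((t-q)^+)^2}{2\lambda}\Big\}.
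\]
Let $q^b$ be the minimizer, and put $z=(t-q^b)^+/\lambda$. The first order condition is $\partial L/\partial q=z\ge0$ at $q^b$. Hence $0\le q^b-q^a\le dz$. Since also $t-q^b\le\lambda z$, we get
\begin{equation}\label{eq:z}
\frac{t-q^a}{d+\lambda}\le z\le\frac{(t-q^a)^+}{\lambda}.
\end{equation}
In particular, $q^b$ is a plan.

The function $\psi$ is convex in $t$. Freezing $q$ at $q^b$ gives a differentiable upper bound that touches it at $t$, so $\partial\psi/\partial t=z$. The consumer maximizes $t-s-\E\psi/r$. By \eqref{eq:z}, this function has derivative $1-\E z/r$, which is positive for very negative $t$ and negative for large $t$. So optimal reports exist, and each has $\E z=r$. Taking means in \eqref{eq:z} gives $f^*-b\le(d+\lambda)r-s$, which is \eqref{eq:singlebound}.

On $\mathcal C_\sigma$ we have $\psi/r\le(t-q^a)^2/(2c)$ by \eqref{eq:curv}. The choice $t=b+c$ gives
\[
V\ge b+c-s-\frac{c^2+\sigma^2}{2c}=b-\frac{d_0\pi_2}2\ge b-A,
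\]
which is individual rationality.

By Theorem~\ref{th:value}, $B^*(\mathcal C_\sigma)$ is the right side of \eqref{eq:singlebound} at $c=\max\{\sigma,k_0\}$. The derivative of that side with respect to $c$ is at most $1/2$. This proves both comparisons with $B^*(\mathcal C_\sigma)$.

Finally, let $d_0=d$ and drop the positive part. A quadratic consumer then has $\psi/r=(t-q^a)^2/(2c)$ exactly. The unique optimum is $t=b+c$, and the bound on $V$ is unchanged.

\subsection{Proof of Theorem~\ref{th:class}}\label{app:class}

Write $a=d\pi_2/2$, so that $A=a$ for every quadratic consumer.

\emph{Part i).} For small $\eta>0$, put
\[
\alpha=2\sigma^2\eta,\quad\gamma=(c^2-\sigma^2)\eta,\quad\zeta=(1-\alpha)(1-\gamma).
\]
Then $0<\zeta<1$. Define baselines $Y_n$ with means $b_n$ as follows. Start from $Y_0=b_0$. Given $Y_n$, put $Z_n=b_n+c-Y_n$ and use an independent coin to set
\[
Y_{n+1}=
\begin{cases}
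b_n+c&\text{with probability }\alpha,\\
Y_n+\gamma Z_n&\text{otherwise.}
\end{cases}
\]
By induction, $Y_n$ takes finitely many values, all in $[b_0,b_n+c]$. The variable $b_n+c-Y_{n+1}$ is zero with probability $\alpha$ and is $(1-\gamma)Z_n$ otherwise. Since $\E Z_n=c$,
\begin{align*}
b_{n+1}&=b_n+(1-\zeta)c,\\
\Var Y_{n+1}&=(1-\alpha)(1-\gamma)^2(\Var Y_n+\alpha c^2)\\
&\le\frac{\Var Y_n+\alpha c^2}{1+\alpha+2\gamma}.
\end{align*}
As $\alpha c^2=(\alpha+2\gamma)\sigma^2$, induction gives $\Var Y_n\le\sigma^2$. So the hypothesis covers the quadratic consumer with baseline $Y_n$ for all $n\le N:=\lfloor\Lambda/((1-\zeta)c)\rfloor$. Let $V_n$ be its optimal score.

For a message $m$, put
\[
\ell_m(y)=\inf_q\{(q-y)^2/(2k)+\Phi(m,q)/r\}\ge0 .
\]
The best score of $m$ for consumer $n$ is $f(m)-\E\ell_m(Y_n)$. Convexity of the square gives
\[
(q-y)^2\le\frac{(q-y-\gamma z)^2}{1-\gamma}+\gamma z^2 .
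\]
Since $\Phi\ge0$, it follows that $\ell_m(y)\le\ell_m(y+\gamma z)/(1-\gamma)+\gamma z^2/(2k)$. Also, $\E\ell_m(Y_{n+1})\ge(1-\alpha)\E\ell_m(Y_n+\gamma Z_n)$. Therefore
\[
\E\ell_m(Y_n)\le\frac{\E\ell_m(Y_{n+1})}{\zeta}+\kappa,\qquad\kappa=\frac{\gamma(c^2+\sigma^2)}{2k}.
\]
Consumer $n$ can send $m$, so
\[
f(m)-\E\ell_m(Y_{n+1})\le(1-\zeta)f(m)+\zeta(V_n+\kappa).
\]
For $n<N$, take the supremum over messages with $f(m)\le b_{n+1}+B$. In terms of $R_n=b_n+B-V_n$, the result is
\[
R_{n+1}\ge\zeta\big(R_n+(1-\zeta)c-\kappa\big).
\]
The inflation bound gives $R_0\ge0$, and individual rationality gives $R_N\le B+a$. Hence
\begin{equation}\label{eq:chain}
B+a\ge\zeta(1-\zeta^N)\Big(c-\frac{\kappa}{1-\zeta}\Big).
\end{equation}
As $\eta\to0$, we have $\zeta\to1$, $\zeta^N\to e^{-\Lambda/c}$ and $\kappa/(1-\zeta)\to(c^2-\sigma^2)/(2k)$. The last limit equals $(c^2-\sigma^2)/(2c)$, because $c=k$ or $c=\sigma$. This proves i).

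\emph{Part ii).} The derivation of \eqref{eq:chain} used only $c\ge\sigma$ and $c>0$. Run it with $c=\sigma=\Lambda=\epsilon$, so that $\gamma=\kappa=0$. For $n\le N$,
\[
b_n-\epsilon\le b_0\le Y_n\le b_n+\epsilon,
\]
so the hypothesis of ii) covers these consumers. Letting $\eta\to0$ in \eqref{eq:chain} gives $B+a\ge(1-1/e)\epsilon$.

\emph{Part iii).} A message is a pair $(l,x)\in\R\times[0,\epsilon]$. Put $w(x)=1-e^{-x/\epsilon}$ and $s=k/2+a-(1-1/e)\epsilon$. The baseline is $f=l+x-s$. The penalty is infinite for $q<l$, and equals $rw(x)(l+x+\epsilon-q)^+$ for $q\ge l$. For plans $q\ge l$, dropping the positive part gives the upper bound
\[
S\le\hat S:=l+x-s-w(x)(l+x+\epsilon-\E q)-\frac{\E(q-q^a)^2}{2k}.
\]

For fixed $(l,x)$, the plan that maximizes $\hat S$ is $q=\max\{l,q^a+kw(x)\}$. The resulting value is continuous in $(l,x)$. It tends to $-\infty$ as $|l|\to\infty$, uniformly in $x$, because $w\le1-1/e$ and the loss is quadratic. So $\hat S$ has maximizers.

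Take any maximizer $(l,x,q)$. Then $q=T(q^a)$ for a nondecreasing $1$-Lipschitz function $T$. Hence
\[
q-\E q\le\E[T(b+\epsilon)-T(q^a)]\le\epsilon,
\]
and similarly $\E q-q\le\epsilon$. With the plan held fixed,
\[
\frac{\partial\hat S}{\partial l}=e^{-x/\epsilon}>0,\qquad
\frac{\partial\hat S}{\partial x}=\frac{e^{-x/\epsilon}}{\epsilon}(\E q-l-x).
\]
The first formula forces $l=\essinf q$, so $\E q-l\in[0,\epsilon]$. The second then forces $x=\E q-l$. Shifting $l$ and $q$ by a common constant shows that $\E q=b+k$.

It follows that $q\le l+x+\epsilon$, so $S=\hat S$ at every maximizer of $\hat S$. Thus $V=\max\hat S$, and the optimal messages are exactly those that occur in such maximizers. Each has $f^*-b=k-s$, which is the stated value.

Finally, take $q=q^a+k$, $l=\essinf q$ and $x=\E q-l\in[0,\epsilon]$. This gives
\[
V\ge b+k/2-s-\epsilon w(x)\ge b-a,
\]
which is individual rationality.

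\subsection{Proof of Corollary~\ref{cor:exact}}\label{app:exact}

If \eqref{eq:quad} is nonpositive, the logarithmic program with $s=dr$ has the required properties by Theorems~\ref{th:report} and~\ref{th:value}. If \eqref{eq:quad} is positive, no such program exists, by Theorem~\ref{th:class} i) with $\Lambda\to\infty$. It remains to determine the sign of \eqref{eq:quad}.

If $p\le1/3$, then $k\le d\pi_2/2$. In this case \eqref{eq:quad} is strictly increasing in $\sigma$ and vanishes at $\sigma=d\pi_2/2$.

If $p>1/3$, then $k>d\pi_2/2$, and \eqref{eq:quad} is positive for $\sigma\ge k$. For $\sigma<k$, it is nonpositive exactly when
\[
\sigma^2\le k(d\pi_2-k)=(d\pi_2)^2\frac{p(1-2p)}{(1-p)^2}.
\]
This inequality itself implies $\sigma<k$ and $p\le1/2$.

For the last assertion, let $p<1/3$. Apply the final part of Theorem~\ref{th:single} with $d\pi_2/2$ in place of $\sigma$ and with $\lambda=d\pi_2/(2r)-d>0$.

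\end{document}
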